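# Adaptive Descent Methods and the Worst-Case Loss of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive optimization algorithms can fit a training set with a linear classifier that is much less robust than the one found by gradient descent. In the known example, a sparse least-squares problem with entries in $\{0,\pm1\}$, the gap is polynomial in the number of samples $n$. We determine how large the gap can be for sign descent, the small-step limit of Adam and RMSprop. On data with entries in $\{0,\pm1\}$ and at most $s$ nonzero features per sample, where $8\le s\le n$, the worst case is $2^{\Theta(\sqrt{n\log s})}$ against every $L_p$-adversary. On real data it is exactly $2^n-1$ against $L_1$-adversaries, and we find it up to a constant factor against all other $L_p$-adversaries when there are at least $2n$ features. Both upper bounds come from one geometric inequality that holds for steepest descent in any norm. Finally we show that for Adagrad the gap is unbounded already with two samples.

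**keywords:** adversarial examples, robustness, adaptive methods, steepest descent, convex geometry

## 1 Introduction

A classifier that fits its data perfectly may change its predictions under very small perturbations of the input (Szegedy et al., 2013). When many classifiers fit the data, the optimization algorithm decides which one we get, and so it also decides how large a perturbation the model can withstand.

Khoury (2019) measured this effect on a least-squares problem of Wilson et al. (2017). There Adam (Kingma and Ba, 2015), RMSprop (Tieleman and Hinton, 2012) and Adagrad (Duchi et al., 2011) all find the same solution. It is less robust than the gradient descent solution by a factor $\Theta(\sqrt n)$ against $L_2$-adversaries and $\Theta(n)$ against $L_\infty$-adversaries. The data are very simple: every entry is $0$ or $\pm1$, and no sample has more than eight nonzero features.

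Is this example close to the worst case, at least among data of the same kind? It can be solved in closed form because the adaptive iterates stay on one line. In general the trajectory turns, and it is not clear that the gap is bounded by any function of the size of the problem.

We answer the question for sign descent in continuous time, and transfer the answer to Adam and RMSprop with small learning rates. Our contributions are as follows.

- We prove that steepest descent in any norm reaches an interpolator whose norm is at most $2^n-1$ times the minimum, whatever the dimension and the conditioning. The constant is optimal for sign descent and for forward stagewise regression.
- We deduce that on real data with $d\ge2n$ features, the worst-case loss of robustness is $\Theta(2^n\sqrt d)$ against $L_2$-adversaries and $\Theta(2^nd)$ against $L_\infty$-adversaries.
- We show that on $\{0,\pm1\}$ data with at most $s$ nonzero features per sample, $8\le s\le n$, the worst case is $2^{\Theta(\sqrt{n\log s})}$. For $s=8$, the class containing the example above, it is $2^{\Theta(\sqrt n)}$.
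- We show that Adam and RMSprop obey the same upper and lower bounds in the small-step limit, while on real data Adagrad obeys no bound in terms of $n$ and $d$.

## 2 Related Work

Several papers study particular problems on which adaptive methods behave poorly. Balles and Hennig (2018) trace the behavior in the example of Wilson et al. (2017) to the use of the sign of the gradient. Ma et al. (2023) compare the robustness of sign descent and gradient descent in a three-dimensional regression model. Like Khoury (2019), they do not give bounds that hold over all datasets.

A second line of work asks which solution steepest descent selects. Gunasekar et al. (2018) prove that with the exponential loss it maximizes the margin, and Faghri et al. (2021) turn this into a robustness guarantee. For the square loss, Gunasekar et al. observe that steepest descent can miss the minimum-norm interpolator even with infinitesimal steps. For the $L_1$-norm this is the difference between forward stagewise regression and the Lasso (Efron et al., 2004). Theorem 1 and Corollary 3 give the exact worst-case size of this discrepancy.

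The quantitative bounds that we know for non-Euclidean methods depend on conditioning. Ghane et al. (2026) bound the norm of the solution found by smooth nonlinear preconditioning, including a smoothed sign update, by a multiple of the norm of the gradient descent solution. The multiple depends on the condition number and on the smoothing. The residual of steepest descent follows the gradient flow of a one-homogeneous function. For such flows Bungert et al. (2021) bound the extinction time below by a dual norm, and above using a Poincaré constant. Their upper bound is the case $k=\rho$ of Equation (2) below. For the Euclidean norm, Gupta et al. (2021) show that on quadratics the worst-case ratio of path length to distance is $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$, where $\kappa$ is the condition number.

We borrow three ideas. Controlling the residual in the norm induced by the features comes from the analysis of greedy approximation (DeVore and Temlyakov, 1996; see also Klusowski and Siegel, 2023). The doubling in our lower bound resembles the growth of pivots in Gaussian elimination (Wilkinson, 1961). Our passage from Adam to sign descent follows the limit studied by Ma et al. (2020), and uses the estimate of Xie and Li (2024) for the average size of Adam's steps.

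## 3 The Worst Case Doubles with Every Sample

### 3.1 The Two Solutions

Let $X\in\mathbb R^{n\times d}$ have rank $\rho$ and no zero column, and suppose that $Xw=y$ is consistent, with $y\ne0$. We minimize $\mathcal L(w)=\frac12\|Xw-y\|_2^2$ starting from the origin. Gradient descent converges to $w_{\rm SGD}=X^\dagger y$.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. A *steepest descent curve* is a Lipschitz curve with $w(0)=0$ and

$$\dot w(t)\in\operatorname*{argmin}_{\|u\|\le1}\ \langle\nabla\mathcal L(w(t)),u\rangle\qquad\text{for almost every }t\ge0.\tag{1}$$

Such curves exist because the right-hand side is bounded and upper semicontinuous, with nonempty compact convex values (Aubin and Cellina, 1984). The curve need not be unique, but its residual $r(t)=y-Xw(t)$ is (Lemma 8). Let $T$ be the first time at which the residual vanishes. Our results hold for every choice of curve.

*Sign descent* is the case of the $L_\infty$-norm. Each weight moves with velocity $-\operatorname{sign}\partial_j\mathcal L$, or with any velocity in $[-1,1]$ while $\partial_j\mathcal L=0$. We write $w_{\rm sign}=w(T)$. The case of the $L_1$-norm is infinitesimal forward stagewise regression.

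When we discuss robustness we take $y\in\{\pm1\}^n$. If $Xw=y$, every training sample lies at $L_p$-distance $\operatorname{rob}_p(w)=1/\|w\|_q$ from the decision boundary, where $1/p+1/q=1$. The *loss of robustness* is

$$\Gamma_p=\frac{\operatorname{rob}_p(w_{\rm SGD})}{\operatorname{rob}_p(w_{\rm sign})}=\frac{\|w_{\rm sign}\|_q}{\|w_{\rm SGD}\|_q}.$$

### 3.2 A Bound for Every Norm

Let $R=\min\{\|w\|:Xw=y\}$ and $K=\{Xu:\|u\|\le1\}$. Let $b_k$ be the largest radius of a $k$-dimensional Euclidean ball centered at the origin and contained in $K$. The numbers $b_1\ge\dots\ge b_\rho>0$ are the Bernstein widths of $K$.

Theorems 1 and 2 are the main results of this section. All proofs are in Appendix A.

**Theorem 1.** *For every norm and every $1\le k\le\rho$,*

$$R+T\le2^{\rho-k}\left(R+\frac{\|y\|_2}{b_k}\right).\tag{2}$$

*In particular, $\|w(T)\|\le T\le(2^\rho-1)R$.*

The proof uses the trajectory to find large balls inside $K$. Suppose that we know a $k$-dimensional ball in $K$, and that training lasts much longer than its radius would suggest. Then the residual must have a large component orthogonal to the ball. Since $r(t)/(R+t)$ also lies in $K$, convexity gives a ball with one more dimension. This can happen at most $\rho-1$ times, and each time our estimate of $R+T$ at most doubles.

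### 3.3 A Learning Problem That Attains the Bound

Let $0<\delta\le1/4$. A *chain* is an $n\times(n+1)$ matrix with rows

$$\lambda_i(e_i-\delta e_{i+1}),\qquad\text{where }\lambda_i>0\text{ and }\lambda_{i+1}\le\delta\lambda_i.\tag{3}$$

Sign descent fits the rows of a chain one after another. While it works on row $i$, the later weights receive small gradients that point the wrong way, and it follows them at full speed. To fit row $i+1$ it must undo all of this motion in weight $i+1$. That takes about as long as all the earlier rows together.

**Theorem 2.** *Let $d>n$, $y\in\{\pm1\}^n$, $0<\delta\le1/4$ and $a\in\{0,1\}$. There is an $X\in\mathbb R^{n\times d}$ with $X(1,a,\dots,a)^\top=y$ and the following properties.*

1. *The last $d-n$ coordinates of $w_{\rm sign}$ all equal $-T$, and*
$$T\ge\frac{(1+a)2^{n-1}}{(1+2\delta)^n}-a.\tag{4}$$
2. *As $\delta\to0$, $w_{\rm SGD}\to e_1+a(e_2+\dots+e_n)$. If $a=0$ then $\|w_{\rm SGD}-e_1\|_2\le\delta^n$.*

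**Corollary 3.** *Over all datasets with $n$ samples and $d>n$ features, $\sup\Gamma_1=2^n-1$, and for every $1\le p\le\infty$,*

$$2^{n-1}(d-n)^{1/q}\le\sup\Gamma_p\le(2^n-1)d^{1/q}.$$

*Over all datasets with $n$ samples, $\sup\|w(T)\|/R=2^n-1$ both for sign descent and for forward stagewise regression.*

When $a=0$ the first feature is the label, as in the problem of Wilson et al. (2017). Gradient descent finds the classifier $e_1$ almost exactly. Sign descent puts weight close to $-2^{n-1}$ on each of $d-n$ features that are not needed at all.

## 4 Discrete Features Shrink the Exponent

The entries of a chain span exponentially many scales. One might therefore expect the gap to be polynomial when all nonzero entries have the same size. It is indeed smaller than $2^n$, but it remains superpolynomial.

Call a dataset *$s$-sparse ternary* if $X\in\{0,\pm1\}^{n\times d}$ has at most $s$ nonzero entries in each row and $y\in\{\pm1\}^n$.

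**Theorem 4.** *Every $s$-sparse ternary dataset satisfies, for all $1\le p\le\infty$,*

$$\Gamma_p\le2s^2n^{3/2}\,2^{\sqrt{2n\log_2(1+s)}}.$$

*Conversely, for $n\ge112$ and $8\le s\le n$ there is an $s$-sparse ternary dataset with $n$ samples such that, for all $1\le p\le\infty$,*

$$\operatorname{rob}_p(w_{\rm SGD})\ge\frac13\qquad\text{and}\qquad\operatorname{rob}_p(w_{\rm sign})\le6\cdot2^{-\frac1{60}\sqrt{n\log_2s}}.$$

**Corollary 5.** *As $n\to\infty$, the worst-case loss of robustness on $s$-sparse ternary data is $2^{\Theta(\sqrt{n\log s})}$, uniformly in $8\le s\le n$ and in $p$.*

The square root comes from a determinant. By Equation (2), $N$ doublings require on the order of $N$ singular values that are exponentially small in $N$. Their product is $2^{-\Omega(N^2)}$. The nonzero singular values of an integer matrix have product at least one, and sparsity allows the large ones to contribute at most $(1+s)^{n/2}$. Hence $N^2=O(n\log s)$.

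To match this bound we hide a chain inside a ternary matrix. Auxiliary features, built from Hadamard matrices, confine the residual to a subspace. The projections of the remaining features onto that subspace are exponentially small and form an exact chain.

## 5 Adam and RMSprop Obey These Bounds, but Adagrad Can Be Worse

Full-batch Adam starts from $w_0=m_0=v_0=0$. With $g_k=\nabla\mathcal L(w_{k-1})$, it computes coordinatewise

$$m_k=\beta_1m_{k-1}+(1-\beta_1)g_k,\qquad v_k=\beta_2v_{k-1}+(1-\beta_2)g_k^2,\qquad w_k=w_{k-1}-\frac{\eta\,\hat m_k}{\sqrt{\hat v_k}+\xi}.$$

Here $\hat m_k=m_k/(1-\beta_1^k)$ and $\hat v_k=v_k/(1-\beta_2^k)$. We also allow the version without these corrections, which is RMSprop when $\beta_1=0$.

For $0<\mu<\|y\|_2$, let $T_\mu$ be the time at which the residual of sign descent has Euclidean norm $\mu$. This norm decreases strictly on $[0,T]$, so $T_\mu\to T$ as $\mu\to0$.

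**Theorem 6.** *Fix the dataset, $\mu$, and $0\le\beta_1\le\beta_2<1$. Stop Adam at the first iterate with $\|Xw_k-y\|_2\le\mu$. Let $\eta,\xi\to0^+$ with $\eta\log(1/\xi)\to0$. Then eventually the algorithm stops, its outputs are bounded, and every limit point of the outputs is $w(T_\mu)$ for a sign descent curve $w$.*

Since $\|w(T_\mu)-w(T)\|_\infty\le T-T_\mu$, the upper and lower bounds for sign descent in Sections 3 and 4 hold for Adam and RMSprop when we take this limit and then let $\mu\to0$.

Adagrad behaves differently because it never forgets a gradient. A weight that once received large gradients stays slow, and the other weights can drift for an arbitrarily long time while it moves.

**Theorem 7.** *Fix $0<\eta\le1/4$ and take the dataset of Theorem 2 with $n=2$, $d=3$ and $a=1$. The Adagrad iteration $w_k=w_{k-1}-\eta g_k/(\sum_{l\le k}g_l^2)^{1/2}$, started at the origin, converges to an interpolator. As $\delta\to0$ the norm of this interpolator tends to infinity, while $w_{\rm SGD}\to(1,1,0)$.*

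Thus the three adaptive methods, which agree on the problem of Wilson et al. (2017), do not share a worst case.

## 6 Conclusions

The polynomial gap found by Khoury (2019) is far from the worst case, even among datasets with the same entries and the same sparsity. For sign descent the gap is nevertheless bounded in terms of the size of the problem alone, and we have determined its growth for both real and ternary data.

**Constants.** For $p>1$ the bounds in Corollary 3 differ by a factor of about two when $d\gg n$. The constants in the exponents of Theorem 4 do not match, and we have not tried to optimize them.

**Training in practice.** Our bounds for Adam concern full batches, vanishing learning rates and training to interpolation. The last condition is necessary. Lemma 8 gives $\|r(t)\|_2^2\le(R+t)j(t)$, and hence $\|r(t)\|_2\le\|y\|_2R/(R+t)$, so large weights appear only after the loss is small. We have not determined the worst case for a fixed learning rate or for minibatches.

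## A Proofs

Throughout, $|\cdot|$ denotes the Euclidean norm.

### A.1 Proof of Theorem 1

Let $j(t)=\max_{z\in K}\langle z,r(t)\rangle$ and $v(t)=X\dot w(t)=-\dot r(t)$. Equation (1) implies that $v(t)\in K$ and $\langle v(t),r(t)\rangle=j(t)$ for almost every $t$. The first two parts of the next lemma are standard for subgradient flows (Brezis, 1973).

**Lemma 8.**

1. *The residual $r$ is determined by $K$ and $y$.*
2. *Almost everywhere, $(|r|^2)'=-2j$ and $j'=-|v|^2$. In particular $|r(t)|^2\ge2\int_t^\infty j$.*
3. *For every $t$, $r(t)\in(R+t)K$.*

*Proof.* For two residual curves with the same $K$ we have
$$\tfrac12(|r-\tilde r|^2)'=-\langle v-\tilde v,r\rangle-\langle\tilde v-v,\tilde r\rangle\le0,$$
which proves the first part.

The identity for $|r|^2$ is immediate. The function $j$ is Lipschitz. For almost every $t$, the function $t'\mapsto j(t')-\langle v(t),r(t')\rangle$ is nonnegative, vanishes at $t$, and is differentiable there. Its derivative at $t$ is therefore zero, so $j'(t)=-|v(t)|^2$.

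Finally, if $Xw^*=y$ and $\|w^*\|=R$, then $r(t)=X(w^*-w(t))$ and $\|w(t)\|\le t$. ∎

For $b>0$ define

$$M(b)=\min_{t\ge0}\left(R+t+\frac{j(t)}{b^2}\right).$$

The minimum exists because $j$ is continuous and nonnegative.

**Lemma 9.** *For $1\le k<\rho$, $M(b_{k+1})\le2M(b_k)$.*

*Proof.* Write $b=b_k$, $c=b_{k+1}$, $\Delta=M(c)-M(b)$ and $\gamma=c^{-2}-b^{-2}$. Let $t$ attain the minimum defining $M(b)$. Using the same $t$ in $M(c)$ gives $\Delta\le\gamma j(t)$. We may assume $\Delta>0$, and then $\gamma>0$.

We first bound the residual from below. Let $0\le h<j(t)$. By the definition of $M$, we have $j(t')>h$ whenever $R+t'<M(b)-h/b^2$ or $R+t'<M(c)-h/c^2$. So the set of $t'\ge t$ with $j(t')>h$ has measure at least

$$\frac{j(t)-h}{b^2}+\max\{\Delta-\gamma h,0\}.$$

Integrating over $h$, and using $\Delta/\gamma\le j(t)$ and Lemma 8, gives

$$|r(t)|^2\ge\frac{j(t)^2}{b^2}+\frac{\Delta^2}{\gamma}.\tag{5}$$

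Let $V$ be a $k$-dimensional subspace whose ball of radius $b$ lies in $K$. Let $r_V$ be the orthogonal projection of $r(t)$ onto $V$, and let $\ell=|r(t)-r_V|$. Maximizing $\langle z,r(t)\rangle$ over this ball shows that $b|r_V|\le j(t)$. Equation (5) now gives

$$\ell^2\ge\Delta^2/\gamma>0.\tag{6}$$

Next we construct a ball of dimension $k+1$. Let $\nu=(r(t)-r_V)/\ell$, and let $\|\cdot\|_K$ be the norm on the column space of $X$ whose unit ball is $K$. By Lemma 8,

$$\|\nu\|_K\le\frac{R+t+|r_V|/b}{\ell}\le\frac{R+t+j(t)/b^2}{\ell}=\frac{M(b)}{\ell}.$$

For $u\in V$ and $\alpha\in\mathbb R$, the Cauchy–Schwarz inequality gives

$$\|u+\alpha\nu\|_K\le\frac{|u|}{b}+\frac{|\alpha|M(b)}{\ell}\le|u+\alpha\nu|\left(\frac1{b^2}+\frac{M(b)^2}{\ell^2}\right)^{1/2}.$$

By the definition of $c=b_{k+1}$, it follows that $c^{-2}\le b^{-2}+M(b)^2/\ell^2$. That is, $\gamma\ell^2\le M(b)^2$. Together with Equation (6) this gives $\Delta\le M(b)$. ∎

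*Proof of Theorem 1.* For every $b>0$ and $t\ge0$ we have $j(t)\ge b^2(M(b)-R-t)$. Integrating over $0\le t\le M(b)-R$ gives $|y|^2\ge b^2(M(b)-R)^2$, so

$$M(b)\le R+|y|/b.\tag{7}$$

The set $K$ contains the ball of radius $b_\rho$ in the column space of $X$, and $r(t)$ lies in that space. Hence $|v|\ge j/|r|\ge b_\rho$ almost everywhere before time $T$. By Lemma 8, the function $t+j(t)/b_\rho^2$ is nonincreasing on $[0,T)$. It is at least $t$, so $T$ is finite. For $t\ge T$ it equals $t$. Thus $M(b_\rho)=R+T$.

Applying Lemma 9 a total of $\rho-k$ times, and then Equation (7), proves Equation (2). Since $\pm y/R\in K$, we have $b_1\ge|y|/R$. So the case $k=1$ gives $R+T\le2^\rho R$. ∎

### A.2 Proofs of Theorem 2 and Corollary 3

**Lemma 10.** *Let $C$ be a chain with $n$ rows, let $a\in\{0,1\}$, and let $w^*=(1,a,\dots,a)$. Sign descent for the matrix $C$ and target $Cw^*$ satisfies Equation (4), and $\partial_{n+1}\mathcal L(w(t))>0$ for $0<t<T$.*

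*Proof.* Both claims depend only on the residual, so it is enough to exhibit one curve. Put $u=w^*-w$ and $z_i=u_i-\delta u_{i+1}$, so that $r_i=\lambda_iz_i$. Let $\theta_i=\lambda_{i+1}^2/(\delta\lambda_i^2)\in(0,\delta]$ for $i<n$, and let $\theta_n=0$. The coordinates of $-\nabla\mathcal L=C^\top r$ are positive multiples of

$$G_1=z_1,\qquad G_{i+1}=\theta_iz_{i+1}-z_i\quad(1\le i<n),\qquad G_{n+1}=-z_n.\tag{8}$$

We need $\dot u_i=-\operatorname{sign}G_i$ where $G_i\ne0$, and $|\dot u_i|\le1$ elsewhere.

Use the clock $\tau=t+a$, and define

$$\tau_1=\frac{1+a}2,\qquad\tau_{i+1}=\frac{2\tau_i}{1+\delta+(1-\delta)\theta_i},\qquad\phi_i=(1+\theta_i)\tau_{i+1}\qquad(1\le i\le n).$$

We have $\tau_{i+1}/\tau_i\ge2/(1+2\delta)>1+\delta$. Hence $\tau_2>a$, and $\tau_{i+1}<\phi_i<\tau_{i+2}$ for $i<n$. Also $\phi_n=\tau_{n+1}$.

On $a\le\tau\le\phi_n$, set $u_{n+1}=\tau$, and for $i\le n$ set

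$$u_i=\begin{cases}\tau&\tau\le\tau_i,\\2\tau_i-\tau&\tau_i\le\tau\le\phi_i,\\\delta u_{i+1}&\tau>\phi_i.\end{cases}$$

For $i=1$, here and below, the first case is omitted and the second starts at $\tau=a$. Then $u=w^*$ at $\tau=a$. Substitution gives

$$z_i=\begin{cases}(1-\delta)\tau&\tau\le\tau_i,\\2\tau_i-(1+\delta)\tau&\tau_i\le\tau\le\tau_{i+1},\\(1-\delta)(\phi_i-\tau)&\tau_{i+1}\le\tau\le\phi_i,\\0&\tau>\phi_i.\end{cases}$$

In particular $z_i(\phi_i)=0$, so $u$ is continuous, and $z_i>0$ on $(a,\phi_i)$. Every coordinate has speed at most one. The velocities of $u_1$ and $u_{n+1}$ therefore satisfy the requirement.

For $u_{i+1}$ with $1\le i<n$ there are four intervals to check.

- On $(a,\tau_{i+1})$ we have $z_{i+1}=(1-\delta)\tau$ and $z_i>\theta_i(1-\delta)\tau$, by $\theta_i<1$ and the definition of $\tau_{i+1}$. So $G_{i+1}<0$, and $\dot u_{i+1}=1$.
- On $(\tau_{i+1},\phi_i)$ the function $G_{i+1}$ starts from zero with slope $(1-\delta)-\theta_i(1+\delta)>0$. So $G_{i+1}>0$, and $\dot u_{i+1}=-1$.
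- On $(\phi_i,\phi_{i+1})$ we have $G_{i+1}=\theta_iz_{i+1}>0$, and $\dot u_{i+1}=-1$.
- After $\phi_{i+1}$ we have $G_{i+1}=0$.

Thus this is a sign descent curve, which we extend as a constant after $\phi_n$. It has $T=\tau_{n+1}-a$, which gives Equation (4). Finally $G_{n+1}<0$ for $0<t<T$. ∎

*Proof of Theorem 2.* Take the chain $C$ with $\lambda_i=\delta^{i-1}$. Form $\tilde C$ by replacing its last column with $d-n$ copies, each divided by $d-n$. Let $w^*=(1,a,\dots,a)\in\mathbb R^d$. This changes neither $K$ nor the target, so the residual is unchanged. By Lemma 10, each of the last $d-n$ weights has velocity $-1$ on $(0,T)$.

Let $X=U\tilde C$, where $U$ is a positive multiple of an orthogonal matrix and $U\tilde Cw^*=y$. This multiplies the loss by a constant, which changes neither solution. The first part follows.

The vector $w_{\rm SGD}$ is the projection of $w^*$ onto the row space of $\tilde C$. As $\delta\to0$ this space converges to the span of $e_1,\dots,e_n$, which gives the stated limit. If $u$ is in the nullspace, then $u_1$ is $\delta^n$ times the mean of its last $d-n$ coordinates, so $|u_1|\le\delta^n|u|$. The projection of $e_1$ onto the nullspace therefore has norm at most $\delta^n$. ∎

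*Proof of Corollary 3.* For sign descent $R\le\|w_{\rm SGD}\|_q$ and $\|w_{\rm sign}\|_q\le d^{1/q}T$, so

$$\Gamma_p\le d^{1/q}\,T/R.\tag{9}$$

Theorem 1 gives all the upper bounds. For the lower bounds let $\delta\to0$ in Theorem 2. The choice $a=0$ gives the bound for general $p$. The choice $a=1$, for which $R\le1$, gives the claims about $\Gamma_1$ and $\|w_{\rm sign}\|_\infty/R$.

For forward stagewise regression take $a=1$ and $d=n+1$. Form a new matrix with columns $X\sigma$, where $\sigma$ ranges over the sign vectors with $\sigma_{n+1}=-1$. Its image of the $L_1$-ball equals the image of the cube under $X$. So $K$, $R$, $r$ and $T$ are unchanged.

For $0<t<T$ we have $(X^\top r)_{n+1}<0$, so every sign vector maximizing $\langle X\sigma,r\rangle$ has $\sigma_{n+1}=-1$. The velocity in Equation (1) is therefore a convex combination of positive coordinate vectors. Hence $\|w(T)\|_1=T$. ∎

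### A.3 Proof of Theorem 4

**The upper bound.** Let $\sigma_1\ge\dots\ge\sigma_\rho$ be the nonzero singular values of $X$. The cube contains the Euclidean unit ball, so $b_k\ge\sigma_k$.

Up to sign, $\prod_i\sigma_i^2$ is a coefficient of the characteristic polynomial of $XX^\top$, so it is a positive integer. Hadamard's inequality gives

$$\prod_{i<k}\sigma_i^2\le\det(I+XX^\top)\le(1+s)^n.$$

Put $\Lambda=n\log_2(1+s)$ and $\ell=\rho-k+1$. Then $1\le2^\Lambda\sigma_k^{2\ell}$. Each equation $\langle x_i,w\rangle=\pm1$ forces $R\ge1/s$, so $|y|\le s\sqrt n\,R$. Equation (2) now yields

$$\frac TR\le2^{\ell-1}\left(1+s\sqrt n\,2^{\Lambda/(2\ell)}\right)\le s\sqrt n\,2^{\ell+\Lambda/(2\ell)}.$$

Taking $\ell=\lceil\sqrt{\Lambda/2}\,\rceil$ gives $T/R\le2s\sqrt n\,2^{\sqrt{2\Lambda}}$. If this $\ell$ exceeds $\rho$, the same bound follows from $T/R\le2^\rho$. Since there are no zero columns, $d\le sn$, and Equation (9) completes the proof.

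**The lower bound.** We first build a ternary matrix $A$ whose target is a coordinate vector, and then add labels.

*Step 1: parameters.* Let $B=2^h$ be the largest power of two with $3B+2\le s$ and $14B^3\le n$. Then $B\ge2$. Maximality and $s\le n$ give $s\le112B^3\le B^{10}$.

Let $N$ be the largest multiple of $Bh$ with $14N^2\le nh$. It is positive because $14B^2h\le n$. Hence

$$N\ge\tfrac12\sqrt{nh/14}\ge\tfrac1{24}\sqrt{n\log_2s}.\tag{10}$$

Put $L=4N/h+4$, so that $B^{L/2}\ge4^{N+1}$. Let $H$ be the $N\times N$ block diagonal matrix whose blocks are Sylvester's $B\times B$ Hadamard matrix. It is symmetric, has $B$ entries $\pm1$ in each row, and satisfies $H^2=BI$.

*Step 2: the matrix.* The rows of $A$ consist of one top row and $L+1$ layers of $N$ rows each, numbered $0,\dots,L$. Let $f$ be the coordinate vector of the top row. This is our target. For $z\in\mathbb R^N$, let $[z]_l$ be the vector equal to $z$ in layer $l$ and zero elsewhere. Set $e_0=e_{N+1}=0$. The columns of $A$ are as follows.

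- Group $0$ consists of four copies of $f$.
- For $1\le i\le N+1$, write $4^{N+1-i}=D_iB^{l_i}$ with $D_i\in\{1,2,4,\dots,B/2\}$ and $l_i$ an integer. Group $i$ consists of $D_i$ copies of $[e_i-e_{i-1}]_{2l_i}$, except that in group $1$ we also subtract $f$. Note that $2l_i\le L$, and that $D_1=1$ because $h$ divides $N$.
- The auxiliary columns are two copies of $[e_i]_{l+1}-[He_i]_l$ for each $1\le i\le N$ and $0\le l<L$.

The groups in a given layer have distinct values of $D_i$, so they contain at most $B-1$ columns in total. A row in a layer thus has at most $2(B+1)+(B-1)=3B+1$ nonzero entries. The top row has five. Using $N\ge Bh$ and $B\ge2$, the matrix has at most $7N^2/h\le n/2$ rows and at most $16N^2$ columns.

*Step 3: the hidden chain.* Let $Z_k=\sum_{l=0}^kB^l$ and define

$$Ez=Z_L^{-1/2}\sum_{l=0}^L[H^lz]_l.$$

This map is an isometry, and $E^\top[z]_l=Z_L^{-1/2}H^lz$. Let $V$ be the subspace with orthonormal basis $f,Ee_1,\dots,Ee_N$. Every auxiliary column is orthogonal to $V$.

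Sum the columns within each group and project the sums onto $V$. Since $H^{2l}=B^lI$, the resulting $N+2$ vectors are, in this basis, the columns of a chain with $N+1$ rows. Its parameters are

$$\delta=\tfrac14,\qquad\lambda_0=4,\qquad\lambda_i=4^{N+1-i}Z_L^{-1/2}\quad(1\le i\le N).$$

The condition $\lambda_1\le\lambda_0/4$ holds because $Z_L\ge B^L$.

The target $f$ is one quarter of the first column of this chain. Scaling a target scales both the weights and time by the same factor. So Lemma 10 with $a=0$ gives a sign descent curve $\bar w$ for the chain, with stopping time

$$T_0\ge\tfrac14\cdot2^N\left(\tfrac23\right)^{N+1}=\tfrac16\left(\tfrac43\right)^N.\tag{11}$$

*Step 4: lifting the curve.* Give each column of group $i$ the weight $\bar w_i(t)$. We show that the auxiliary weights can keep the residual in $V$ while moving at speed at most one.

Fix a time at which $\bar w$ is differentiable. Let $x_l\in\mathbb R^N$ be the contribution of the groups to layer $l$ of $A\dot w$, and put

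$$S_k=\sum_{l\le k}H^lx_l=\sum_{i\ge1:\ 2l_i\le k}\dot{\bar w}_i\,4^{N+1-i}(e_i-e_{i-1}),\qquad c_k=H^{-(k+1)}\left(S_k-\frac{Z_k}{Z_L}S_L\right).$$

Then $c_L=0$, and with $c_{-1}=0$ we have

$$x_k+c_{k-1}-Hc_k=H^kS_L/Z_L\qquad(0\le k\le L).$$

Give each copy of $[e_i]_{k+1}-[He_i]_k$ the velocity $(c_k)_i/2$. The left side of the last identity is then layer $k$ of $A\dot w$, so $A\dot w\in V$.

It remains to check that $\|c_k\|_\infty\le2$ for $k<L$. Let $\kappa=\lceil(k+1)/2\rceil$. The entries of $H^{-(k+1)}$ have absolute value at most $B^{-\kappa}$. Each index $i$ occurring in $S_k$ has $l_i\le\kappa-1$, and hence $4^{N+1-i}\le B^\kappa/2$. Summing a geometric series gives $\|S_k\|_1\le\frac43B^\kappa$. So the first term of $c_k$ has entries of absolute value at most $4/3$.

For the second term we use $|S_L|\le2\cdot4^N$, $Z_k\le B^{k+1}$ and $Z_L\ge B^L$. Its Euclidean norm is at most

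$$2\cdot4^NB^{(k+1)/2-L}\le2\cdot4^NB^{-L/2}\le\tfrac12.$$

Thus $\|c_k\|_\infty<2$.

The residual of the lifted curve stays in $V$, where it equals the residual of the chain. The partial derivatives for the auxiliary weights vanish, so their velocities are admissible. The partial derivative for a column in a group has the same sign as the corresponding one for the chain. Therefore the lifted curve is a sign descent curve for $(A,f)$.

By Lemma 10 and uniqueness of the residual, every sign descent curve for $(A,f)$ first interpolates at time $T_0$, and at that time has weight $-T_0$ in group $N+1$.

*Step 5: labels.* Add one new feature, with weight $\omega$, and create the samples as follows.

- From the top row $x$ of $A$, create $(x,0)$ with label $1$ and $(-x,0)$ with label $-1$.
- From every other row $x$, create $(x,1)$ with label $1$ and $(x,-1)$ with label $-1$.
- Add copies of $(0,1)$ with label $1$ until there are $n$ samples.

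This dataset is ternary, with at most $3B+2\le s$ nonzero features per sample. Its loss is

$$|Aw-f|^2+\tfrac{n-2}2(\omega-1)^2.$$

Sign descent treats the two terms independently, so $T=\max\{T_0,1\}$. If $T_0\ge1$, the final weight in group $N+1$ is $-T_0$. Otherwise the final value of $\omega$ is $1>T_0$. In both cases $\|w_{\rm sign}\|_q\ge T_0$. Equations (10) and (11), with $\log_2(4/3)>2/5$, give the stated bound on $\operatorname{rob}_p(w_{\rm sign})$.

*Step 6: gradient descent.* We have $w_{\rm SGD}=(A^\dagger f,1)$. Let $w^*$ equal $1/4$ on group $0$ and zero elsewhere, so that $Aw^*=f$.

Suppose $Au=0$. Projecting onto $V$ shows that the means $\bar u_i$ of $u$ over the groups satisfy $\bar u_i=\bar u_{i+1}/4$. Hence $|\langle w^*,u\rangle|=|\bar u_0|\le4^{-N-1}|u|$, and so $|A^\dagger f-w^*|\le4^{-N-1}$. Since $A$ has at most $16N^2$ columns,

$$\|w_{\rm SGD}\|_q\le\|w_{\rm SGD}\|_1\le2+4N\cdot4^{-N-1}\le3.\qquad∎$$

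### A.4 Proof of Theorem 6

We first bound the average step in one coordinate, following Xie and Li (2024). Let $\tilde v_k=\beta_1\tilde v_{k-1}+(1-\beta_1)g_k^2$, with $\tilde v_0=0$, and let $C=(1-\beta_1)/(1-\beta_2)$. Jensen's inequality and $\beta_1\le\beta_2$ give $m_k^2\le\tilde v_k\le Cv_k$.

Set $v_k=0$ for $k\le0$. The generating function of $\tilde v$ is $C(1-\beta_2x)/(1-\beta_1x)$ times that of $v$. Therefore

$$\tilde v_k=v_k+\sum_{i\ge1}c_i(v_k-v_{k-i}),\qquad c_i=C(\beta_2-\beta_1)\beta_1^{i-1}\ge0,$$

where we used $\sum_ic_i=C-1$.

Put $V_k=v_k+\xi^2$ and $D_k=|m_k|/\sqrt{V_k}\le\sqrt C$. The $k$th step has size at most $\eta D_k/(1-\beta_1^k)$. So the piecewise linear curves passing through $w_k$ at time $k\eta$ are uniformly Lipschitz, and their gradients are uniformly bounded on $[0,T]$.

Using $1-x\le\log(1/x)$, we obtain

$$D_k^2\le1+\sum_{i\ge1}c_i\log\frac{V_k}{V_{k-i}}.$$

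Sum this over a set $I$ of consecutive steps within $[0,T]$. The $i$th logarithmic term telescopes to at most $i\log(\max_kV_k/\xi^2)$. Since $\sum_iic_i<\infty$,

$$\eta\sum_{k\in I}D_k^2\le\eta|I|+O\big(\eta+\eta\log(1/\xi)\big).$$

The bias correction adds only $O(\eta)$ to the total distance traveled. By the Arzelà–Ascoli theorem, every subsequence of the curves has a further subsequence converging uniformly on $[0,T]$. By the last display and the Cauchy–Schwarz inequality, each coordinate of the limit $w$ is $1$-Lipschitz.

Suppose that $g=\partial_j\mathcal L(w(t))\ne0$ for some $0<t<T$, and let $k=\lceil t/\eta\rceil$. Along the subsequence, $g_{k-i}\to g$ in this coordinate for each fixed $i$. The gradients are bounded and the averaging weights decay geometrically, so $\hat m_k\to g$ and $\hat v_k\to g^2$. The velocity at time $t$ therefore tends to $-\operatorname{sign}g$. By dominated convergence, $\dot w_j=-\operatorname{sign}\partial_j\mathcal L$ almost everywhere on the open set where this partial derivative is nonzero.

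Thus $w$ is a sign descent curve on $[0,T]$, and its residual is $r$. By Lemma 8, $|r|$ decreases strictly on this interval. So the stopping times, multiplied by $\eta$, converge to $T_\mu$, and along the subsequence the outputs converge to $w(T_\mu)$. ∎

### A.5 Proof of Theorem 7

Adagrad is unchanged when a coordinate of the gradient is multiplied by a positive constant. In the notation of Lemma 10 we may therefore use $G=(z_1,\ \delta z_2-z_1,\ -z_2)$. The update is $u_j\leftarrow u_j-\alpha_jG_j$, where $\alpha_j$ is $\eta$ divided by the square root of the sum of the values of $G_j^2$ so far.

Initially $u=(1,1,1)$ and $|G_j|\ge(1-\delta)^2>1/2$. So $0<\alpha_j\le1/2$ at every step. The recursion makes sense for all $\delta\in[0,1/4]$, and each iterate is continuous in $\delta$.

One step gives

$$z_1\leftarrow(1-\alpha_1-\delta\alpha_2)z_1+\delta^2\alpha_2z_2,\qquad z_2\leftarrow\alpha_2z_1+(1-\delta\alpha_2-\delta\alpha_3)z_2,$$

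with the old values on both right-hand sides. Thus $z_1$ and $z_2$ stay positive, and $u_3$ increases at every step.

Let $\delta>0$. The quantity $z_1+\delta z_2$ decreases by $\alpha_1z_1+\delta^2\alpha_3z_2$ in each step. Hence $z$ is bounded, and the increments $\alpha_3z_2$ of $u_3$ are summable. Boundedness gives $\alpha_j\ge c/\sqrt k$ at step $k$, for some $c>0$. So $z_1+\delta z_2$ shrinks by a factor of at most $1-\delta c/\sqrt k$ at that step, and it tends to zero. It follows that the iterates converge to an interpolator.

Now let $\delta=0$. Then $\alpha_1=\alpha_2$, so $u_1+u_2=2$ at every step. Since $0<u_1\le1$, we have $1\le z_2\le2$. Therefore $u_3$ increases by at least $\eta/(2\sqrt k)$ at step $k$, and it diverges.

Given any bound, choose a step at which $u_3$ exceeds it for $\delta=0$. By continuity $u_3$ exceeds the bound at that step for all small $\delta$, and by monotonicity so does its limit. Hence the limit of $w_3=1-u_3$ tends to $-\infty$ as $\delta\to0$. The claim about $w_{\rm SGD}$ is part of Theorem 2. ∎
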